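# On the Tails and Moments of Posterior Distributions in Bayesian Binary Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a heavy-tailed prior, the posterior distribution in a binary regression model is proper but need not have moments. Ghosh, Li and Mitra characterized the existence of posterior means in logistic regression under independent Cauchy priors. Karakuş and Eyüpoğlu recently found the posterior tail index for light-tailed links and independent priors with polynomial tails, and left the exact order of the tail open. We prove that the posterior tail of a linear combination of the coefficients either decays faster than every power or has exact order $t^{-\kappa}(\log t)^{m-1}$, and we give combinatorial formulas for $\kappa$ and $m$. The theorem also covers heavy-tailed links, such as the robit, and dependent priors, such as the multivariate Student-$t$ and the horseshoe with a random global scale. We then give a necessary and sufficient condition for the existence of a posterior moment of any order. This condition makes no assumption on the tails of the link, and it also applies to independent symmetric unimodal priors with arbitrary tails. In particular, it determines when posterior means exist under independent or multivariate Cauchy priors, for every link and every kind of separation.

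## 1 Introduction

Heavy-tailed priors are popular for regression coefficients because they stabilize estimation while shrinking large effects only slightly. For binary responses, Gelman et al. (2008) proposed independent Cauchy priors as a default. Other common choices are the multivariate Cauchy prior of Zellner and Siow (1980) and the horseshoe prior of Carvalho et al. (2010). Heavy tails are also used in the link, as in robit regression (Liu, 2004). A proper prior always gives a proper posterior in these models, but posterior means and variances may fail to exist. The best known cause is separation (Albert and Anderson, 1984), under which the likelihood does not decay in some directions.

Ghosh et al. (2018) proved that, in logistic regression with independent Cauchy priors, a coefficient has a posterior mean if and only if its predictor is not a solitary separator. For a general link they obtained a necessary condition and a different sufficient condition. For the multivariate Cauchy prior they left quasicomplete separation unresolved. Pham and Pham (2021) studied posterior means in logistic regression under further classes of priors.

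The closest earlier work is that of Karakuş and Eyüpoğlu (2026). They assume that the tails of the link decay faster than every power, and that the coefficients have independent priors with power-law or rapidly decaying tails. For $p$ coefficients they find an explicit $\kappa$ such that the posterior tail lies between constant multiples of $t^{-\kappa}$ and $t^{-\kappa}(\log t)^{p-1}$. This decides the existence of all moments in their setting. They show that a tie between nested sets of predictors can produce a logarithm, and they state the exact order as an open problem (their Remark 3.6).

We solve that problem and remove the restrictions on the link and on the tails and independence of the prior, in the following way.

- Theorem 1 gives the exact order of the tail. It allows heavy-tailed links and a class of dependent and hierarchical priors.
- Theorem 2 characterizes the existence of moments for an arbitrary link. The prior may belong to that class, or be any product of positive symmetric unimodal densities.
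- Theorem 3 reduces the criterion of Theorem 2 to a few critical integrals, and often to a single one-dimensional integral.

Our proofs belong to the tradition of power counting and sector decomposition (Weinberg, 1960; Hepp, 1966; Fink, 1968), which Karakuş and Eyüpoğlu also use. Chains of subspaces similarly govern the multiplicity of the real log canonical threshold of a hyperplane arrangement (Kosta and Windisch, 2024). We work with the classical barycentric subdivision of a suitable arrangement. On each of its cones, every factor of the likelihood and the prior is controlled by a single coordinate, so monotonicity can take the place of tail assumptions.

Section 2 states the three theorems. Section 3 applies them to commonly used priors, and Section 4 gives examples in which chains of separating directions matter. Section 5 is a discussion, and the Appendix contains the proofs.

## 2 Existence of Posterior Moments

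Given $\boldsymbol\beta\in\mathbb R^p$, let $y_1,\dots,y_n$ be independent binary responses with $P(y_i=1\mid\boldsymbol\beta)=F(\mathbf x_i^T\boldsymbol\beta)$, where $\mathbf x_i\neq\mathbf 0$. The inverse link $F$ is nondecreasing, with $0<F<1$. The design matrix $\mathbf X$ may have any rank. Put
$$\mathbf z_i=(2y_i-1)\mathbf x_i,\qquad G_1(t)=F(-t),\qquad G_0(t)=1-F(t),$$
so that $p(\mathbf y\mid\boldsymbol\beta)=\prod_iG_{y_i}(-\mathbf z_i^T\boldsymbol\beta)$.

We write $f\asymp g$ if $f/g$ is bounded away from zero and infinity. The tail $G_y$ has *index* $\gamma_y\in(0,\infty)$ if $G_y(t)\asymp t^{-\gamma_y}$ for $t\ge1$. It has index $\infty$ if it is $O(t^{-M})$ for every $M$. The link *has indices* if both tails have one, and it is *light-tailed* if both indices are infinite. The logit, probit and complementary log-log links are light-tailed. For the robit link, both indices equal the degrees of freedom.

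The prior $\Pi$ is always proper. We fix $\mathbf a\neq\mathbf 0$ and study the upper tail of $\mathbf a^T\boldsymbol\beta$; the lower tail is obtained from $-\mathbf a$. A posterior mean is said to exist if the first absolute moment is finite.

### 2.1 Separation and Faces

Let $\mathcal K=\{\boldsymbol\alpha:\mathbf z_i^T\boldsymbol\alpha\ge0\text{ for all }i\}$. For $S\subset\{1,\dots,p\}$, let $\mathcal K_S$ consist of the vectors in $\mathcal K$ that vanish outside $S$. There is separation if $\mathcal K\neq\{\mathbf 0\}$, and it is complete if $\dim\mathcal K=p$. The predictor $\mathbf X_j$ is a solitary separator if $\mathcal K_{\{j\}}\ne\{\mathbf 0\}$.

We describe priors by the mass they give to cubes, so poles and atoms cause no difficulty. To accommodate hierarchical priors, we allow $q\ge0$ auxiliary variables $\boldsymbol\tau$, and we write $\boldsymbol\xi=(\boldsymbol\beta,\boldsymbol\tau)\in\mathbb R^d$, where $d=p+q$.

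**Definition 1.** The prior is of *polynomial type* if there are a cube $Q=[-R,R]^p$ and finitely many matrices $\mathbf A_g$, with weights $w_g\in(-\infty,\infty]$, such that the following holds. For every $M>0$ there are $c,C>0$ with
$$c\int_{\mathbb R^q}\prod_gh_g^-(\|\mathbf A_g\boldsymbol\xi\|)\,d\boldsymbol\tau\le\Pi(\boldsymbol\beta+Q)\le C\int_{\mathbb R^q}\prod_gh_g^+(\|\mathbf A_g\boldsymbol\xi\|)\,d\boldsymbol\tau\tag{1}$$
for all $\boldsymbol\beta$. Here $h_g^\pm(s)=(1+s)^{-w_g}$ if $w_g<\infty$. If $w_g=\infty$, then $h_g^-(s)=1\{s\le1\}$ and $h_g^+(s)=(1+s)^{-M}$. The integrals are omitted when $q=0$.

An independent Student-$t_\nu$ prior on $\beta_j$ contributes the factor $|\beta_j|$ with weight $1+\nu$, and a normal prior contributes it with weight $\infty$. A multivariate $t_\nu$ prior has the single factor $\|\boldsymbol\beta\|$ with weight $p+\nu$. Block products of these priors, Student-$t$ priors on contrasts, and spike-and-slab priors with Student-$t$ slabs are also of polynomial type. So are all priors in Theorems 3.1 and 3.2 of Karakuş and Eyüpoğlu (2026). Section 3.3 treats the horseshoe, for which $q>0$.

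**Definition 2.** The *defining forms* on $\mathbb R^d$ are the coordinates, the $\mathbf z_i^T\boldsymbol\beta$, the form $\mathbf a^T\boldsymbol\beta$, and the rows of the $\mathbf A_g$. A *face* is a nonempty set, other than $\{\mathbf 0\}$, obtained by prescribing the sign ($+$, $0$ or $-$) of every defining form. A face is *positive* if $\mathbf a^T\boldsymbol\beta>0$ on it. We write $\Phi<\Psi$ if $\Phi\ne\Psi$ and $\Phi$ lies in the closure of $\Psi$. A *chain* is a sequence $\Phi_1<\dots<\Phi_\ell$, and $\ell$ is its length.

There are finitely many faces, and each is a relatively open convex cone. For a face $\Phi$, let
$$S(\Phi)=\{j:\beta_j\ne0\text{ on }\Phi\},\qquad N_y(\Phi)=\#\{i:y_i=y,\ \mathbf z_i^T\boldsymbol\beta<0\text{ on }\Phi\}.$$
Thus $N_0(\Phi)$ and $N_1(\Phi)$ count the failures and successes that $\Phi$ misclassifies.

### 2.2 Exact Posterior Tails Under Priors of Polynomial Type

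With the convention $\infty\cdot0=0$, define the *prior cost* and the *cost* of a face by
$$b(\Phi)=\sum_{g:\ \mathbf A_g\boldsymbol\xi\neq\mathbf 0\text{ on }\Phi}w_g-\dim\Phi,\qquad\kappa(\Phi)=b(\Phi)+\gamma_0N_0(\Phi)+\gamma_1N_1(\Phi).\tag{2}$$

**Theorem 1.** *Suppose that the link has indices and the prior is of polynomial type. Let $\kappa$ be the smallest cost of a positive face. Then $\kappa>0$, and the following hold.*

1. *If $\kappa<\infty$, let $m$ be the greatest length of a chain of positive faces of cost $\kappa$. Then*
$$P(\mathbf a^T\boldsymbol\beta>t\mid\mathbf y)\asymp t^{-\kappa}(\log t)^{m-1}\qquad(t\to\infty).\tag{3}$$
2. *If $\kappa=\infty$, this probability is $O(t^{-M})$ for every $M$.*
3. *For $r>0$, the moment $E\{(\mathbf a^T\boldsymbol\beta)_+^r\mid\mathbf y\}$ is finite if and only if $r<\kappa$.*

The proof occupies Appendices A and B.

**Remark 1.** For the logit link and independent Cauchy priors, a face has finite cost only if it lies in $\mathcal K$. Its cost is then $2|S(\Phi)|-\dim\Phi\ge|S(\Phi)|$, which equals 1 only on a coordinate half-axis. The case $r=1$ is therefore Theorem 1 of Ghosh et al. (2018).

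**Remark 2.** For a robit link and Student-$t$ priors, every face has finite cost. Only finitely many posterior moments then exist, even without separation.

### 2.3 Extensions to Arbitrary Links and Priors

We now drop all tail assumptions on the link, and we allow either of two kinds of prior.

- **(P)** The prior is of polynomial type.
- **(U)** The $\beta_j$ are independent with densities $\sigma_j^{-1}H_j(|\beta_j-\mu_j|/\sigma_j)$, where each $H_j$ is positive and nonincreasing on $(0,\infty)$. In this case $d=p$ and there are no matrices $\mathbf A_g$.

Fix $r>0$. For a face $\Phi$ and $t\ge1$, put
$$D_\Phi(t)=t^{\,r1\{\Phi\text{ positive}\}}\,G_0(t)^{N_0(\Phi)}G_1(t)^{N_1(\Phi)}\times\begin{cases}t^{-b(\Phi)}&\text{under (P)},\\ t^{\dim\Phi}\prod_{j\in S(\Phi)}H_j(t)&\text{under (U)}.\end{cases}\tag{4}$$
If $G_y$ has an index, one may replace $G_y(t)$ by $t^{-\gamma_y}$, for all faces at once. A face is *discarded* if the exponent $-\infty$ then occurs in (4), and *retained* otherwise. Every face below a retained face is retained. For a chain of retained faces, set $D_{\Phi_0}=1$ and
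$$I(\Phi_1,\dots,\Phi_\ell)=\int_{t_1\ge\dots\ge t_\ell\ge1}\ \prod_{k=1}^\ell\frac{D_{\Phi_k}(t_k)}{D_{\Phi_{k-1}}(t_k)}\,\frac{dt_k}{t_k}.\tag{5}$$

**Theorem 2.** *Let the link be arbitrary, and let the prior satisfy (P) or (U). Then $E\{(\mathbf a^T\boldsymbol\beta)_+^r\mid\mathbf y\}$ is finite if and only if (5) is finite for every chain of retained faces.*

Theorem 2 is proved in Appendix C. Most of the integrals (5) are redundant when only one function that is not a power appears in (4), that is, when
$$D_\Phi(t)=t^{\eta(\Phi)}H(t)^{N(\Phi)}\quad\text{for all retained faces},\tag{6}$$
where $N(\Phi)$ counts the factors equal to $H$. This is the case for any symmetric link under (P), with $H=G_0=G_1$. It is also the case for a link with indices under (U), with $H_1=\dots=H_p=H$.

Let $\theta$ be the largest of $0$ and the ratios $\eta(\Phi)/N(\Phi)$ over retained faces with $N(\Phi)>0$. Call such a face *critical* if $\eta(\Phi)=\theta N(\Phi)$.

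**Theorem 3.** *Under (6), the moment $E\{(\mathbf a^T\boldsymbol\beta)_+^r\mid\mathbf y\}$ is finite if and only if both of the following hold:*

1. *$\eta(\Phi)<0$ for every retained face with $N(\Phi)=0$;*
2. *for every chain of critical faces, with $N(\Phi_0)=0$,*
$$\int_{t_1\ge\dots\ge t_\ell\ge1}\ \prod_{k=1}^\ell\{t_k^\theta H(t_k)\}^{N(\Phi_k)-N(\Phi_{k-1})}\,\frac{dt_k}{t_k}<\infty.$$

Theorem 3 is proved in Appendix D.

## 3 Consequences for Common Priors

The results of this section are proved in Appendices E and F. We write $\mathbf e_j$ for the $j$th unit vector.

### 3.1 Independent Priors

The first corollary gives the exact order in the setting of Karakuş and Eyüpoğlu (2026). The formula for $\kappa$ in it is theirs, and the formula for $m$ is new.

**Corollary 1.** *Suppose that the link is light-tailed and the prior is of polynomial type with factors $|\beta_j|$ and weights $1+\nu_j$, where $\nu_j\in(0,\infty]$. For each $S$ such that $\mathbf a^T\boldsymbol\alpha>0$ for some $\boldsymbol\alpha\in\mathcal K_S$, let*
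$$\kappa_S=\sum_{j\in S}(1+\nu_j)-\dim\mathcal K_S.$$
*Then $\kappa=\min_S\kappa_S$. If $\kappa<\infty$, then (3) holds with $m$ equal to the greatest length of a sequence $S_1\subsetneq\dots\subsetneq S_m$ of minimizing sets. Under Cauchy priors, $m\le(p+1)/2$.*

For data in general position, the solitary separator criterion extends in closed form to priors with arbitrary tails.

**Corollary 2.** *Suppose that the link is light-tailed, that (U) holds with a common $H$, and that each $\mathcal K_S$ is either $\{\mathbf 0\}$ or of dimension $|S|$. The last condition holds if no square submatrix of $\mathbf X$ is singular. Suppose that $\mathbf a^T\boldsymbol\alpha>0$ for some $\boldsymbol\alpha\in\mathcal K$, and let $s$ be the least number of nonzero entries of such an $\boldsymbol\alpha$. Then*
$$E\{(\mathbf a^T\boldsymbol\beta)_+^r\mid\mathbf y\}<\infty\iff\int_1^\infty t^{r+s-1}H(t)^s\,dt<\infty.$$

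For $\mathbf a=\mathbf e_j$, the case $s=1$ is that of a solitary separator, and the condition then says that the prior moment is finite.

We next return to Cauchy priors and let the link be arbitrary. For $\boldsymbol\alpha\in\mathbb R^p$, put $n_y(\boldsymbol\alpha)=\#\{i:y_i=y,\ \mathbf z_i^T\boldsymbol\alpha<0\}$ and
$$V(\boldsymbol\alpha)=\int_1^\infty F(-t)^{n_1(\boldsymbol\alpha)}\{1-F(t)\}^{n_0(\boldsymbol\alpha)}\,\frac{dt}t.$$

**Corollary 3.** *For every link, under independent Cauchy priors with any locations and scales, $E(\beta_j\mid\mathbf y)$ exists if and only if $V(\mathbf e_j)$ and $V(-\mathbf e_j)$ are both finite.*

**Remark 3.** This closes the gap in Theorem 2 of Ghosh et al. (2018). Their condition on the link amounts to $\int_1^\infty G_y(t)\,dt/t<\infty$ for $y=0,1$. It fails, for example, when both tails are of order $1/\log t$. For such a link, the posterior mean exists exactly when each of $\mathbf e_j$ and $-\mathbf e_j$ misclassifies at least two observations. Hence neither their necessary condition nor their sufficient condition is sharp.

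### 3.2 Multivariate Student-$t$ Priors

**Corollary 4.** *Let the prior be multivariate $t_\nu$, with any location and any positive definite scale matrix.*

1. *Suppose that the link is light-tailed. If $\mathbf a^T\boldsymbol\alpha>0$ for some $\boldsymbol\alpha\in\mathcal K$, then $P(\mathbf a^T\boldsymbol\beta>t\mid\mathbf y)\asymp t^{-(\nu+p-\dim\mathcal K)}$. Otherwise this probability decays faster than every power.*
2. *Suppose that $\nu=1$, and let the link be arbitrary. Then $E(\beta_j\mid\mathbf y)$ exists if and only if $V(\boldsymbol\alpha)<\infty$ for every $\boldsymbol\alpha$ such that $\mathbf x_i^T\boldsymbol\alpha\ne0$ for all $i$.*

In particular, for logistic or probit regression with a multivariate Cauchy prior, all posterior means exist unless there is complete separation. This includes the quasicomplete case left open by Ghosh et al. (2018).

### 3.3 Horseshoe Priors

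Let $J$ be a nonempty set of indices. For $j\in J$, let $\beta_j\mid\lambda_j,\tau\sim N(0,\lambda_j^2\tau^2)$ independently, where the $\lambda_j$ are standard half-Cauchy and $\tau$ is half-$t_\nu$, all independent. The remaining coefficients have independent Cauchy priors. Piironen and Vehtari (2017) pointed out that the tails of the horseshoe are problematic under separation.

**Corollary 5.** *This prior is of polynomial type. If the link has indices, then $\kappa$ is the minimum of*
$$\min\{2|S(\Phi)|,\ \nu+|J|+2|S(\Phi)\setminus J|\}-\dim\Phi+\gamma_0N_0(\Phi)+\gamma_1N_1(\Phi)\tag{7}$$
*over the positive faces in $\mathbb R^p$ defined by the coordinates, the $\mathbf z_i$ and $\mathbf a$. If moreover $\nu=1$, then $E(\beta_j\mid\mathbf y)$ fails to exist exactly when $\mathbf X_j$ is a solitary separator, or when $j\in J$ and $\dim\mathcal K_J=|J|$.*

When $J$ contains all indices, $\kappa$ is thus the smaller of the values for independent Cauchy priors and for a multivariate $t_\nu$ prior. With a half-Cauchy global scale, complete separation then destroys every posterior mean, even if there is no solitary separator.

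## 4 Examples

### 4.1 The Largest Logarithmic Power Under Cauchy Priors

Let $p=n=2m-1$, and let $\mathbf 1_k=\mathbf e_1+\dots+\mathbf e_k$. Define
$$\mathbf g_1=\mathbf 1_m,\qquad\mathbf g_{2i}=\mathbf 1_{m+i}+\mathbf e_{i+1},\qquad\mathbf g_{2i+1}=\mathbf 1_{m+i}\qquad(1\le i<m).$$
These vectors form a basis, because $\mathbf e_{i+1}=\mathbf g_{2i}-\mathbf g_{2i+1}$, $\mathbf e_{m+i}=\mathbf g_{2i+1}-\mathbf g_{2i-1}$ and $\mathbf e_1=\sum_k(-1)^{k+1}\mathbf g_k$. Let $\mathbf z_1,\dots,\mathbf z_p$ be the dual basis, and take $y_k=1$ for odd $k$ and $y_k=0$ for even $k$. The first column of $\mathbf X$ is then an intercept, and $\mathcal K$ is generated by the $\mathbf g_k$.

The generators are nonnegative, so $\mathcal K_S$ is generated by those supported in $S$. Suppose that $\mathcal K_S\ne\{\mathbf 0\}$, and let $i\ge0$ be the largest integer with $\{1,\dots,m+i\}\subset S$. Then $\dim\mathcal K_S=2i+1$. Under Cauchy priors, with $\mathbf a=\mathbf e_1$, we get $\kappa_S=2|S|-2i-1\ge p$, with equality exactly when $S=\{1,\dots,m+i\}$. These $m$ sets are nested. In logistic regression, Corollary 1 therefore gives
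$$P(\beta_1>t\mid\mathbf y)\asymp t^{-p}(\log t)^{(p-1)/2}.$$
The bound $m\le(p+1)/2$ is thus attained for every odd $p$. For $p=3$, Karakuş and Eyüpoğlu (2026, Proposition 5.4) obtained the lower bound $ct^{-3}\log t$ for a similar design.

### 4.2 A Moment That No Single Face Decides

Use the same data with $p=3$ and the logit link. Take a prior (U) with a common $H(t)\asymp t^{-2}\{\log(1+t)\}^{-\sigma}$ for $t\ge1$, where $\sigma>0$. Let $\mathbf a=\mathbf e_1$ and $r=3$.

The retained faces are the seven faces of the simplicial cone $\mathcal K$, and $\eta(\Phi)=3+\dim\Phi$. We have $N=2$ on the ray through $\mathbf g_1$ and $N=3$ on the other faces. Hence $\theta=2$, and the critical faces are that ray and the interior of $\mathcal K$. Taken one at a time, they require $\sigma>1/2$ and $\sigma>1/3$. The chain that they form requires
$$\int_{u_1\ge u_2\ge0}(1+u_1)^{-2\sigma}(1+u_2)^{-\sigma}\,du_1\,du_2<\infty.$$
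So $E\{(\beta_1)_+^3\mid\mathbf y\}$ is finite if and only if $\sigma>2/3$. Chains cannot be omitted from Theorems 2 and 3.

## 5 Discussion

We have shown that the posterior tails in binary regression are governed by the faces of one hyperplane arrangement. The cheapest face gives the power of $t$, and the longest chain of cheapest faces gives the power of $\log t$. The same chains decide the existence of moments when the link or the prior has no tail index.

The choice of prior affects how hard the criterion is to check. For a light-tailed link and a multivariate Student-$t$ prior, Corollary 4 needs only $\dim\mathcal K$ and a sign check, which linear programming provides in polynomial time. For independent Cauchy priors, no efficient test covers moments of all orders unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *In logistic regression with independent Cauchy priors, it is NP-complete to decide, given integer data and a positive integer $r$, whether $E(|\beta_1|^r\mid\mathbf y)=\infty$.*

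The reduction, given in Appendix F, is of the kind used for sparse solutions of linear inequalities (Amaldi and Kann, 1998).

Our results have two limitations. Theorem 1 gives the order of the tail but no limiting constant, and under the two-sided bounds (1) such a constant need not exist. Theorem 2 covers dependent priors only when they are of polynomial type.

## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. They never depend on $t$ or on a variable of integration.

### A. Reduction to Ordered Integrals

A *flag* is a chain $\Phi_1<\dots<\Phi_d$ with $\dim\Phi_k=k$. We use standard facts about arrangements (Ziegler, 1995). The closure of a face is a polyhedral cone, and it is the union of $\{\mathbf 0\}$ and faces. It is pointed because the coordinates are defining forms. If its dimension is at least two, its facets are closures of faces. Every chain extends to a flag. Finally, a defining form that is nonzero on $\Phi$ has the same sign on every $\Psi>\Phi$.

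A *gauge* is a function $\rho(\boldsymbol\xi)$ equal to $\|\mathbf A\boldsymbol\xi\|$, where the rows of $\mathbf A$ are defining forms, or to $\{\pm f(\boldsymbol\xi)\}_+$, where $f$ is a defining form. We use only finitely many gauges. On a given face, a gauge is either identically zero or everywhere positive. In the second case we call it *active*.

Given a flag, let $k(\rho)$ be the first $k$ such that $\rho$ is active on $\Phi_k$, and put $k(\rho)=d+1$ if there is none. Let $\mathcal O=\{\mathbf s:s_1\ge\dots\ge s_d\ge0\}$ and $s_{d+1}=0$.

**Lemma 1.** *There are $K_1\ge1$ and, for each flag, an invertible linear map $\mathbf s\mapsto\boldsymbol\xi(\mathbf s)$, such that the images of $\mathcal O$ cover $\mathbb R^d$ and, for every gauge,*
$$s_{k(\rho)}/K_1\le\rho(\boldsymbol\xi(\mathbf s))\le K_1s_{k(\rho)}\qquad(\mathbf s\in\mathcal O).$$

*Proof.* Choose a point $\boldsymbol\xi_\Phi$ in each face, and put $\boldsymbol\xi(\mathbf s)=\sum_k(s_k-s_{k+1})\boldsymbol\xi_{\Phi_k}$. For each $k\ge2$, some defining form vanishes on $\Phi_1,\dots,\Phi_{k-1}$ but not on $\Phi_k$. Hence the map is invertible.

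Take a point in the closure of a face $\Phi$ of dimension at least two. Subtract the largest multiple of $\boldsymbol\xi_\Phi$ that keeps it in this closure. The multiple is finite because the closure is pointed, and the remainder lies in a facet. Starting from a $d$-dimensional face and repeating this step, we write any point of $\mathbb R^d$ as a nonnegative combination of $\boldsymbol\xi_{\Phi_1},\dots,\boldsymbol\xi_{\Phi_d}$ for some flag. This proves the covering property.

Suppose that a defining form $f$ is first nonzero on $\Phi_k$. The numbers $f(\boldsymbol\xi_{\Phi_i})$, $i\ge k$, are nonzero and have one sign, and $\sum_{i\ge k}(s_i-s_{i+1})=s_k$. So $f(\boldsymbol\xi(\mathbf s))$ lies between two constant multiples of $s_k$, both of that sign. This proves the bound for $(\pm f)_+$. Taking the maximum over the rows proves it for $\|\mathbf A\boldsymbol\xi\|$. $\square$

A *profile* is a function on $[0,\infty)$ that is either nonnegative and nonincreasing, or equal to $(1+s)^{-w}$ for some real $w$. If $h$ is a profile and $s/K\le s'\le Ks$, then $ch(Ks)\le h(s')\le Ch(s/K)$. Let $\rho_0=(\mathbf a^T\boldsymbol\beta)_+$.

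**Lemma 2.** *Let $\mu$ be a $\sigma$-finite measure on $\mathbb R^p$. Suppose that there are $K\ge1$, gauges $\rho_\iota$ and profiles $h_\iota^\pm$ such that, for all $\boldsymbol\beta$,*
$$c\int_{\mathbb R^q}\prod_\iota h_\iota^-(K\rho_\iota(\boldsymbol\xi))\,d\boldsymbol\tau\le\mu(\boldsymbol\beta+Q)\le C\int_{\mathbb R^q}\prod_\iota h_\iota^+(\rho_\iota(\boldsymbol\xi)/K)\,d\boldsymbol\tau.\tag{A.1}$$
*For each flag, put $W^\pm(\mathbf s)=\prod_\iota h_\iota^\pm(s_{k(\rho_\iota)})$ and $l=k(\rho_0)$. Then*
$$c\max_{\rm flags}\int_{\mathcal O}W^-\le\mu(\mathbb R^p)\le C\sum_{\rm flags}\int_{\mathcal O}W^+.\tag{A.2}$$
*Moreover, for some $K'\ge1$ and all large $t$,*
$$c\max_{\rm flags}\int_{\mathcal O\cap\{s_l>K't\}}W^-\le\mu\{\mathbf a^T\boldsymbol\beta>t\}\le C\sum_{\rm flags}\int_{\mathcal O\cap\{s_l>t/K'\}}W^+.\tag{A.3}$$

*Proof.* By Tonelli's theorem, $\mu(E)=(2R)^{-p}\int\mu(E\cap(\boldsymbol\beta+Q))\,d\boldsymbol\beta$. Take $E=\{\mathbf a^T\boldsymbol\beta>t\}$ with $t$ large. The cube $\boldsymbol\beta+Q$ lies in $E$ if $\rho_0>2t$, and it misses $E$ if $\rho_0\le t/2$. Thus $\mu(E)$ is bounded below by a multiple of the integral of the left side of (A.1) over $\{\rho_0>2t\}$. It is bounded above by a multiple of the integral of the right side over $\{\rho_0>t/2\}$.

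For the lower bound, keep only the cone of one flag. By Lemma 1, the integrand there is at least $cW^-(KK_1\mathbf s)$, and $s_l>2K_1t$ implies $\rho_0>2t$. For the upper bound, sum over all flags. The integrand is at most $CW^+(\mathbf s/(KK_1))$, and $\rho_0>t/2$ implies $s_l>t/(2K_1)$. Rescaling $\mathbf s$ gives (A.3) with $K'=2KK_1^2$. The same argument with $E=\mathbb R^p$ gives (A.2). $\square$

**The measures to which Lemma 2 applies.** For $r\ge0$, let
$$\mu_r(d\boldsymbol\beta)=\{1+(\mathbf a^T\boldsymbol\beta)_+\}^r\,p(\mathbf y\mid\boldsymbol\beta)\,\Pi(d\boldsymbol\beta).$$
Since $0<p(\mathbf y)\le1$, the posterior is a multiple of $\mu_0$. The moment of order $r$ is finite exactly when $\mu_r(\mathbb R^p)$ is finite. We verify (A.1) one factor at a time, for $\boldsymbol\beta'\in\boldsymbol\beta+Q$.

The first factor at $\boldsymbol\beta'$ is comparable to $(1+\rho_0)^r$, with $\rho_0$ evaluated at $\boldsymbol\beta$. This gives the profile $(1+s)^r$.

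For observation $i$, let $\rho=(-\mathbf z_i^T\boldsymbol\beta)_+$. Choose a constant $R'\ge1$ that bounds $|\mathbf z_i^T(\boldsymbol\beta'-\boldsymbol\beta)|$. Then
$$c\,G_{y_i}(1+2\rho)\le G_{y_i}(-\mathbf z_i^T\boldsymbol\beta')\le C\,G_{y_i}(1+\rho/2).$$
For $\rho\ge4R'$ this follows from monotonicity. For $\rho<4R'$, the three values of $G_{y_i}$ all lie in $[G_{y_i}(1+8R'),1]$. This gives the profile $G_{y_i}(1+s)$. If the tail has a finite index $\gamma$, we may use $(1+s)^{-\gamma}$ instead. If its index is infinite, we may use $h^-(s)=1\{s\le1\}$ and $h^+(s)=(1+s)^{-M}$, for any $M$.

Under (P), the profiles of the prior are those in (1). Under (U), take $R=1$. For $K$ large enough,
$$cH_j(1+K|\beta_j|)\le\Pi_j([\beta_j-1,\beta_j+1])\le CH_j(1+|\beta_j|/K),$$
where $\Pi_j$ is the $j$th marginal prior. This follows from monotonicity for large $|\beta_j|$, and from positivity on bounded sets. This gives the profile $H_j(1+s)$ with gauge $|\beta_j|$. Multiplying the bounds proves (A.1) for $\mu_r$.

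**Logarithmic coordinates.** Put $u_k=\log(1+s_k)$. Let $D^M_\Phi$ be (4) with each infinite weight or index replaced by $M$. It equals $D_\Phi$ on retained faces. For a flag, define
$$\varphi_k(u)=D^M_{\Phi_k}(e^u)/D^M_{\Phi_{k-1}}(e^u).$$
Then $\varphi_k(u_k)$ is the product of the Jacobian $e^{u_k}$ and the upper profiles whose gauges first become active on $\Phi_k$. Gauges that are never active contribute positive constants. Therefore
$$W^+(\mathbf s)\,d\mathbf s=C\prod_{k=1}^d\varphi_k(u_k)\,du_k.\tag{A.4}$$

Now suppose that $\Phi_j$ is retained, and restrict $\mathbf s$ to $u_j\ge1$ and $s_{j+1}\le1$. The lower profiles of the gauges active on $\Phi_j$ equal the upper ones. The other lower profiles are bounded below, and $s_{j+1},\dots,s_d$ integrate to a positive constant. So, for any set $E$ defined by $u_1,\dots,u_j$,
$$\int_{\mathcal O\cap E}W^-\ge c\int_{E\cap\{u_1\ge\dots\ge u_j\ge1\}}\prod_{k=1}^j\varphi_k(u_k)\,du_k.\tag{A.5}$$

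In an integral over $u_1,\dots,u_j$, we write $\Delta_k=u_k-u_{k+1}$ for $k<j$ and $\Delta_j=u_j$. This change of variables has unit Jacobian. For numbers $\eta_k$ with $\eta_0=0$, summation by parts gives
$$\sum_{k\le j}(\eta_k-\eta_{k-1})u_k=\sum_{k\le j}\eta_k\Delta_k.\tag{A.6}$$

### B. Proof of Theorem 1

We first show that $b(\Phi)>0$ for every face. Suppose that $b(\Phi)<\infty$, and choose a flag with $\Phi_j=\Phi$. Apply (A.2), (A.5) and (A.6) to $\mu=\Pi$. The integral of $\exp\{-\sum_{k\le j}b(\Phi_k)\Delta_k\}$ over the set where all $\Delta_k\ge0$ and $\Delta_j\ge1$ must be finite. This forces $b(\Phi)>0$, so all costs are positive.

From now on take $\mu=\mu_0$ and replace both link tails by powers. Then $D_\Phi(t)=t^{-\kappa(\Phi)}$.

**Upper bound.** Suppose that $\kappa<\infty$. Choose $M$ so large that every face of infinite cost has cost greater than $\kappa$ once $\infty$ is replaced by $M$. By (A.4) and (A.6), the measure $W^+d\mathbf s$ is a multiple of the law of independent exponential variables $\Delta_1,\dots,\Delta_d$. Their rates are the modified costs of $\Phi_1,\dots,\Phi_d$.

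A flag with $l=d+1$ contributes nothing to (A.3). For any other flag, $u_l=\Delta_l+\dots+\Delta_d$, and the faces $\Phi_l,\dots,\Phi_d$ are positive. Their rates are at least $\kappa$, and at most $m$ of them equal $\kappa$. Write $u_l=U+U'$, where $U$ collects the terms of rate $\kappa$. Then $Ee^{\kappa U'}<\infty$, and $P(U>v)\le C(1+v_+)^{m-1}e^{-\kappa v}$ for all real $v$. Conditioning on $U'$ gives
$$P(u_l>v)\le C(1+v)^{m-1}e^{-\kappa v}\qquad(v\ge0).$$
Taking $v=\log(1+t/K')$ in (A.3) proves the upper bound in (3).

If $\kappa=\infty$, the modified costs of all positive faces can be made larger than any given number. Markov's inequality then proves part 2.

**Lower bound.** Extend a chain of $m$ positive faces of cost $\kappa$ to a flag, and let $\Phi_j$ be the last face of the chain. All faces of the chain have positions between $l$ and $j$. In (A.5), take $E=\{u_l>\log(1+K't)\}$ and substitute $\Delta_j+1$ for $\Delta_j$.

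The resulting integral is at least a constant times the probability that the $m$ exponential variables belonging to the chain have sum greater than $\log(1+K't)$. This sum has a gamma distribution with shape $m$ and rate $\kappa$. The probability is therefore at least $ct^{-\kappa}(\log t)^{m-1}$ for large $t$.

Part 3 follows by integrating the tail against $rt^{r-1}\,dt$. $\square$

### C. Proof of Theorem 2

We use $\mu=\mu_r$, and we write (5) in the variables $v_k=\log t_k$.

**Necessity.** Suppose that $\mu_r(\mathbb R^p)<\infty$. Extend a chain of retained faces $\Psi_1<\dots<\Psi_\ell$ to a flag, with $\Psi_i=\Phi_{k_i}$. Put $k_0=0$ and $j=k_\ell$. Each $\varphi_k$ is an exponential function times a positive nonincreasing function. Hence
$$\varphi_k(u)\ge c\,\varphi_k(v)\qquad\text{whenever }0\le v-d\le u\le v.$$

Given $v_1\ge\dots\ge v_\ell\ge d+1$, put $u_{k_i}=v_i-i$. Let the $u_k$ with $k_{i-1}<k<k_i$ range, in decreasing order, over $[v_i-i,v_i-i+1]$. These points satisfy $u_1\ge\dots\ge u_j\ge1$, and $v_i-d\le u_k\le v_i$ for $k_{i-1}<k\le k_i$. The additional variables range over a set of fixed positive volume.

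The product of the $\varphi_k(v_i)$ over $k_{i-1}<k\le k_i$ telescopes. So (A.2) and (A.5) give
$$\int_{v_1\ge\dots\ge v_\ell\ge d+1}\prod_{i=1}^\ell\frac{D_{\Psi_i}(e^{v_i})}{D_{\Psi_{i-1}}(e^{v_i})}\,dv_i<\infty.\tag{C.1}$$
This holds for every chain of retained faces.

Now split the domain of $I(\Psi_1,\dots,\Psi_\ell)$ according to the number $i$ of variables that are at least $d+1$. The other variables lie in a bounded set, on which their factors are bounded. Each piece is thus at most a constant times (C.1) for $\Psi_1,\dots,\Psi_i$, or at most a constant if $i=0$. So $I$ is finite.

**Sufficiency.** Fix a flag. Its retained faces form an initial segment $\Phi_1,\dots,\Phi_j$. Write $D^M_{\Phi_k}(t)$ as $t^{\eta_k}$ times a product of functions $G_y$ and $H_i$, which are bounded on $[1,\infty)$. Choose $M$ so large that, in every flag, $\eta_k\le\eta_j-1$ for all $k>j$. Summation by parts gives
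$$\prod_{k>j}\varphi_k(u_k)\le C\exp\Big\{\sum_{k>j}(\eta_k-\eta_j)\Delta_k\Big\}.$$
Drop the constraint $u_{j+1}\le u_j$ and integrate over $\Delta_{j+1},\dots,\Delta_d\ge0$. By (A.4), we obtain $\int_{\mathcal O}W^+\le CI(\Phi_1,\dots,\Phi_j)$, where $I$ is read as 1 if $j=0$. Now (A.2) shows that $\mu_r(\mathbb R^p)<\infty$. $\square$

### D. Proof of Theorem 3

Both conditions are instances of the finiteness of (5), so they are necessary by Theorem 2. Assume that they hold, and put $\psi(u)=e^{\theta u}H(e^u)$.

The function $\psi$ is bounded on $[0,\infty)$. This is clear if $\theta=0$. If $\theta>0$, some face is critical, so $\int_0^\infty\psi^N<\infty$ for some $N\ge1$. The monotonicity of $H$ then gives $\psi(u)^N\le e^{\theta N}\int_{u-1}^u\psi^N$ for $u\ge1$.

Take any chain of retained faces $\Phi_1<\dots<\Phi_\ell$. Put
$$n_k=N(\Phi_k)-N(\Phi_{k-1})\ge0,\qquad\delta_k=\theta N(\Phi_k)-\eta(\Phi_k).$$
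By condition 1 and the definition of $\theta$, we have $\delta_k\ge0$, with equality exactly when $\Phi_k$ is critical. By (A.6),
$$I(\Phi_1,\dots,\Phi_\ell)=\int_{u_1\ge\dots\ge u_\ell\ge0}\exp\Big(-\sum_k\delta_k\Delta_k\Big)\prod_k\psi(u_k)^{n_k}\,du_k.$$

Let $k_1<\dots<k_h$ be the positions of the critical faces, and let $k_0=0$. Put $B_i=\{k_{i-1}+1,\dots,k_i\}$ and $M_i=\sum_{k\in B_i}n_k$. The factors $\psi(u_k)^{n_k}$ with $k>k_h$ are bounded. Within each block,
$$\prod_{k\in B_i}\psi(u_k)^{n_k}\le\sum_{k\in B_i}\psi(u_k)^{M_i}.$$

Expand the product of these sums. Each term selects one index $j_i\in B_i$ for each $i$. For that term, use as variables $u_{j_1},\dots,u_{j_h}$ and the $\Delta_k$ at the noncritical positions. This change has unit Jacobian, and it maps the domain into $\{u_{j_1}\ge\dots\ge u_{j_h}\ge0\}\times[0,\infty)^{\ell-h}$. The term is therefore at most
$$C\prod_{k\text{ noncritical}}\delta_k^{-1}\int_{v_1\ge\dots\ge v_h\ge0}\prod_{i=1}^h\psi(v_i)^{M_i}\,dv_i,$$
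where the integral is read as 1 if $h=0$. This is finite by condition 2, and Theorem 2 completes the proof. $\square$

### E. Proofs of Corollaries 1–4

A nonzero cone $\mathcal K_S$ is convex and is a finite union of faces and $\{\mathbf 0\}$. It is therefore the union of the closures of its faces of dimension $\dim\mathcal K_S$, which we call its *top faces*. Every face in $\mathcal K_S$ is equal to or below a top face, and that top face is positive if the original face is.

*Proof of Corollary 1.* Only faces in $\mathcal K$ can have finite cost. A positive face $\Phi\subset\mathcal K$ satisfies $\kappa(\Phi)\ge\kappa_{S(\Phi)}$. Conversely, a positive top face $\Psi$ of $\mathcal K_S$ satisfies $\kappa(\Psi)\le\kappa_S$, and the inequality is strict if $S(\Psi)\neq S$ and $\kappa_S<\infty$. So the two minima agree.

Suppose that $\kappa<\infty$. The supports of a chain of minimizing faces are nested minimizing sets. They are distinct, because the faces have equal costs and different dimensions. Conversely, let $S_1\subsetneq\dots\subsetneq S_m$ be minimizing sets. Choose a positive top face $\Phi_1$ of $\mathcal K_{S_1}$, and then successively a top face $\Phi_{k+1}$ of $\mathcal K_{S_{k+1}}$ whose closure contains $\Phi_k$. Each $\Phi_k$ is positive, has cost $\kappa$ and has support $S_k$. These faces form a chain of length $m$.

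Under Cauchy priors, equality of the costs gives $\dim\mathcal K_{S_{k+1}}-\dim\mathcal K_{S_k}=2(|S_{k+1}|-|S_k|)\ge2$. Hence $2m-1\le p$. $\square$

*Proof of Corollary 2.* The retained faces are those in $\mathcal K$. For them, $N(\Phi)=|S(\Phi)|\ge1$ and $\eta(\Phi)=r1\{\Phi\text{ positive}\}+\dim\Phi$. Thus $\eta/N\le1+r/s$, with equality exactly for positive faces with $\dim\Phi=|S(\Phi)|=s$. Such a face exists: take a positive top face of $\mathcal K_S$, where $S$ is the support of a sparsest $\boldsymbol\alpha$. So $\theta=1+r/s$. All critical faces have the same dimension, so their chains have length one, and Theorem 3 gives the stated test.

Finally, suppose that no square submatrix of $\mathbf X$ is singular, and let $\mathbf 0\ne\boldsymbol\alpha\in\mathcal K_S$. Fewer than $|S|$ of the $\mathbf z_i$ are orthogonal to $\boldsymbol\alpha$, and their restrictions to $S$ are linearly independent. A small perturbation of $\boldsymbol\alpha$ supported in $S$ thus makes all the inequalities strict. Hence $\dim\mathcal K_S=|S|$. $\square$

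*Proof of Corollary 3 and of part 2 of Corollary 4.* Take $r=1$ and $\mathbf a=\pm\mathbf e_j$, and put $\eta(\Phi)=1\{\Phi\text{ positive}\}-b(\Phi)$.

For independent Cauchy priors, $b(\Phi)=2|S(\Phi)|-\dim\Phi$. So $\eta\le0$, with equality only on the ray through $\mathbf a$. For the multivariate Cauchy prior, $b(\Phi)=1+p-\dim\Phi$. So $\eta\le0$, with equality exactly on the positive faces of dimension $p$.

If $\eta(\Phi)=0$, then $I(\Phi)=V(\boldsymbol\alpha)$ for $\boldsymbol\alpha\in\Phi$, and this must be finite by Theorem 2. Conversely, in both cases a chain contains at most one face with $\eta=0$, say $\Phi_k$. The $G_y$ are nonincreasing and bounded by one, so the integrand of (5), in logarithmic coordinates, is at most
$$\exp\Big\{\sum_{i\ne k}\eta(\Phi_i)\Delta_i\Big\}\,G_0(e^{u_k})^{N_0(\Phi_k)}\,G_1(e^{u_k})^{N_1(\Phi_k)}.$$
Integrating over $u_k$ and the $\Delta_i$ with $i\ne k$ gives $I\le CI(\Phi_k)$. If the chain has no face with $\eta=0$, bounding every $G_y$ by one shows that $I$ is finite. This proves Corollary 3.

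For the multivariate prior, every $p$-dimensional face is positive for one of $\pm\mathbf e_j$. The pairs $(N_0,N_1)$ on these faces are exactly the pairs $(n_0(\boldsymbol\alpha),n_1(\boldsymbol\alpha))$ with all $\mathbf x_i^T\boldsymbol\alpha\ne0$. This proves part 2 of Corollary 4. $\square$

*Proof of part 1 of Corollary 4.* A face in $\mathcal K$ has cost $\nu+p-\dim\Phi$, and all other faces have infinite cost. If $\mathcal K$ contains a positive face, the minimizers are its positive top faces. They have equal dimensions, so $m=1$. Otherwise $\kappa=\infty$. $\square$

### F. Proofs of Corollary 5 and Proposition 1

*Proof of Corollary 5.* By Theorem 1 of Carvalho et al. (2010), the horseshoe density with $\tau=1$, evaluated at $u\ne0$, lies between $\frac12c_0\log(1+4/u^2)$ and $c_0\log(1+2/u^2)$, where $c_0=(2\pi^3)^{-1/2}$. It is therefore $\asymp\log(1+u^{-2})$.

Fix $j\in J$, and put $B=1+|\beta_j|$. Let $P_\tau$ be the prior probability of $[\beta_j-1,\beta_j+1]$ given $\tau$. Uniformly in $\tau\ge1$ and $\beta_j$,
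$$P_\tau\asymp\frac1\tau\log\Big(1+\frac{\tau^2}{B^2}\Big)\asymp\int_1^\infty\frac{\lambda^2}{(\lambda+B)^3}\,\frac{\tau}{(\tau+\lambda)^2}\,d\lambda.\tag{F.1}$$
For $|\beta_j|\ge2$, the first comparison holds because $|u|\asymp B$ on the interval. For $|\beta_j|<2$, integrate the inequalities
$$\log(1+\tau^2/9)\le\log(1+\tau^2/u^2)\le\log(1+\tau^2)+\log(1+u^{-2}).$$
For the second comparison, split the integral at $B$ and $\tau$. Both sides are $\asymp\tau/B^2$ if $B\ge\tau$, and both are $\asymp\tau^{-1}\{1+\log(\tau/B)\}$ if $B\le\tau$.

For $\tau\le1$ we have $P_\tau\le CB^{-2}$, whereas $P_\tau\asymp B^{-2}$ for $1\le\tau\le2$. Up to constants, the prior mass of a cube can thus be computed by integrating over $\tau\ge1$ only. There the density of $\tau$ is $\asymp\tau^{-1-\nu}$.

Insert (F.1) for each $j\in J$, with integration variable $1+|\lambda_j'|$, and write $\tau=1+|\tau'|$. This proves (1), with $q=|J|+1$ and the following factors.

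| Factor | Weight |
|---|---|
| $\tau'$ | $1+\nu-\lvert J\rvert$ |
| $\lambda_j'$, for $j\in J$ | $-2$ |
| $(\lambda_j',\beta_j)$, for $j\in J$ | $3$ |
| $(\tau',\lambda_j')$, for $j\in J$ | $2$ |
| $\beta_j$, for $j\notin J$ | $2$ |

A positive face in $\mathbb R^d$ consists of a positive face $\Phi$ in $\mathbb R^p$ together with signs for the auxiliary variables. Let $T$, $\Lambda_j$ and $\epsilon_j$ indicate whether $\tau'$, $\lambda_j'$ and $\beta_j$ are nonzero. By (2), the prior cost is
$$\nu T+\sum_{j\in J}\{3(\epsilon_j-\Lambda_j)_++2\max(T,\Lambda_j)-T\}+2|S(\Phi)\setminus J|-\dim\Phi.$$
The minimum of the $j$th summand over $\Lambda_j$ is $2\epsilon_j$ if $T=0$, and 1 if $T=1$. This proves (7).

Let $\nu=1$. Since $\dim\Phi\le|S(\Phi)|$, both alternatives in (7) give a prior cost of at least 1. The first gives exactly 1 only if $|S(\Phi)|=1$. The second gives exactly 1 only if $S(\Phi)=J$ and $\dim\Phi=|J|$. For the whole of (7) to equal 1, we also need $\Phi\subset\mathcal K$. Part 3 of Theorem 1, applied to $\pm\mathbf e_j$, now gives the last assertion. $\square$

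*Proof of Proposition 1.* By Corollary 1, the moment is infinite exactly when some $S$ satisfies $2|S|-\dim\mathcal K_S\le r$ and $\mathcal K_S$ contains a vector with $\alpha_1\ne0$. Given $S$, both conditions can be checked by linear programming. So the problem is in NP.

For hardness, take nonempty sets $E_1,\dots,E_k\subset\{2,\dots,p\}$, and let $h$ be the least size of a set that meets all of them. Deciding whether $h\le r-1$ is the hitting set problem, which is NP-complete (Karp, 1972). Create one success with covariate vector $\mathbf e_1$. For each $i$, create one failure with covariate vector $\mathbf e_1-\sum_{j\in E_i}\mathbf e_j$. Then
$$\mathcal K=\Big\{\boldsymbol\alpha:0\le\alpha_1\le\sum_{j\in E_i}\alpha_j\text{ for all }i\Big\}.$$

If $\boldsymbol\alpha\in\mathcal K_S$ and $\alpha_1\ne0$, then $S$ contains 1 and meets every $E_i$. Hence $\kappa_S\ge|S|\ge h+1$. Conversely, let $E$ be a hitting set of size $h$. The vector $\mathbf e_1+2\sum_{j\in E}\mathbf e_j$ satisfies all the inequalities strictly, so $\kappa_{E\cup\{1\}}=h+1$. The moment of order $r$ is therefore infinite if and only if $h\le r-1$. $\square$
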